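# A CHARACTERIZATION OF THE DEFINABLE CONVEX SETS OVER WHICH THE AUBIN PROPERTY IMPLIES STRONG REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the closed convex sets, definable in an o-minimal structure, over which the Aubin property of every canonically perturbed $C^1$ generalized equation implies strong regularity. The criterion uses only the directional derivative and the B-Jacobian of the metric projection. It excludes one two-dimensional configuration, a monkey saddle, and it applies equally to definable convex functions and to KKT systems. It follows that, for definable sets, the implication is preserved by Cartesian products and needs to be tested only on quadratic objectives. If the projection is merely directionally differentiable, a monkey saddle remains the only possible obstruction. This contains the theorem of Ma and Sun for $C^2$-cone reducible sets. It also gives the equivalence of the two properties at every KKT point of a $C^2$ program over a product of polyhedral, second-order, semidefinite, exponential, and three-dimensional power cones.

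**Key words.** Aubin property, strong regularity, conic programming, metric projection, inverse function theorem, o-minimal structure

**AMS subject classifications.** 90C31, 49J53, 49J52, 49J40

## 1. Introduction.

Dontchev and Rockafellar [5] showed that the solution map of a canonically perturbed variational inequality over a polyhedron cannot have the Aubin property without being locally single-valued. In that setting, the Aubin property is therefore equivalent to Robinson's strong regularity [20].

Outrata and Ramírez [17] investigated whether this survives when the constraint set is curved. They treated nondegenerate local minimizers of second-order cone programs with at most one block lacking strict complementarity. They left open whether this restriction comes from their proof or from the geometry of the cones. Chen, Chen, Sun, and Zhu [4] removed it, and local minimizers of semidefinite programs were treated in [3]. Ma and Sun [13] then proved the equivalence, without local optimality, over all $C^2$-cone reducible sets. They also found a semialgebraic convex set in $\mathbb R^3$ over which it fails. An earlier counterexample, with $C^{1,1}$ data, is due to Kummer [11].

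The geometry of the set thus matters, and it remains to say exactly how. Reducibility leaves out standard examples. The exponential cone, for instance, has a boundary point at which the tangent cone is a half-space while the boundary is not $C^2$.

We consider the *generalized equation*

$$\text{(GE)}\qquad \eta\in\varphi(x)+\partial\theta(x),$$

where $\theta$ is a closed proper convex function on $\mathbb R^n$ and $\varphi:\mathbb R^n\to\mathbb R^n$ is continuously differentiable. Its solution set is denoted by $S(\eta)$. We say that $\theta$ has the *Dontchev–Rockafellar (DR) property* if, for every $\varphi$ and at every point of $\operatorname{Gr}S$, the Aubin property of $S$ implies strong regularity. A closed convex set is identified with its indicator function. We put

$$P:=(I+\partial\theta)^{-1},$$

which for a set is the metric projection.

Our main result, Theorem 17, concerns functions definable in an o-minimal structure [7]. This class contains the semialgebraic functions and those built from them with exponentials, logarithms, and real powers. A definable $\theta$ *fails* to have the DR property if and only if there exist a point $z$, an $n\times2$ matrix $U$ with orthonormal columns, and a symmetric $2\times2$ matrix $W$ such that

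$$\det(U^\top VU-W)<0\qquad\forall\,V\in\bar\partial_BP(z),\tag{1.1}$$

$$e\mapsto\langle Ue,P'(z;Ue)\rangle-\langle e,We\rangle\ \text{ has at least six zeros on the unit circle.}\tag{1.2}$$

For a set, these conditions say that a plane section of the squared distance function is, to second order and up to a quadratic form, a monkey saddle, and that nearby parallel sections are uniformly saddle-shaped. No quantifier over $\varphi$ remains. Without definability, but with $P$ directionally differentiable, Theorem 14 shows that every failure still produces a monkey saddle.

The proofs rest on two facts:

(i) For a directionally differentiable Lipschitz map whose inverse has the Aubin property, local injectivity is decided by the derivatives that are nonlinear in exactly two directions (Theorem 12).

(ii) In those two directions, a skew-symmetric part in the linearized equation cannot create additional solutions (Proposition 3).

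For piecewise affine maps, the reduction to codimension two goes back to Kuhn and Löwen [10]. It yields Robinson's theorem on normal maps [21]; see [23], and [9] for the connection with the Aubin property. To dispense with the piecewise structure, we adapt the Federer–Almgren stratification argument (see [25]) and a covering argument from the theory of branched coverings [14]. The use of Fusek's theorem [8] together with the local index is taken from [13].

Closely related is the second subderivative criterion of Ouyang and Milzarek [18] for passing from metric to strong metric regularity of a definable prox-regular subdifferential. Their subject is the subdifferential of one given function. Ours is the family of all equations over $\theta$, in which $\varphi$ need not be a gradient.

Section 2 collects preliminaries. Section 3 proves the characterization. Section 4 treats products and KKT systems, recovers the theorem of [13], and shows that definable convex cones have the DR property up to dimension three, but not always in dimension four. Section 5 concludes.

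We write $\mathbb B$ for the closed unit ball and $J$ for the rotation of $\mathbb R^2$ by a right angle. "Homogeneous" means positively homogeneous, of degree one unless stated otherwise. A map $F$ is *linearly open* on an open set $\Omega$, with constant $c>0$, if

$$F(z+r\mathbb B)\supset F(z)+cr\mathbb B\quad\text{whenever }z+r\mathbb B\subset\Omega.$$

For continuous $F$, linear openness on a neighborhood of $z$ is equivalent to the Aubin property of $F^{-1}$ around $(F(z),z)$ [22, Theorem 9.43].

## 2. Preliminaries.

### 2.1. Homogeneous maps in the plane.

If $\Psi:\mathbb R^2\to\mathbb R^2$ is continuous, homogeneous, and zero only at the origin, then $\deg\Psi$ denotes its winding number along the unit circle.

**LEMMA 1.** *Let $\Psi:\mathbb R^2\to\mathbb R^2$ be Lipschitz and homogeneous. Suppose that $\sigma\det D\Psi\ge c$ almost everywhere, where $\sigma=\pm1$ and $c>0$. Then $\Psi$ vanishes only at the origin, $\sigma\deg\Psi\ge1$, and $\Psi$ is injective if and only if $|\deg\Psi|=1$.*

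*Proof.* Put $\psi(\alpha)=\Psi(\cos\alpha,\sin\alpha)$. For almost every $\alpha$,

$$\det D\Psi(\cos\alpha,\sin\alpha)=\det(\psi(\alpha),\psi'(\alpha)).\tag{2.1}$$

Since $\psi'$ is bounded, $\psi$ stays away from zero. Its argument has derivative $\det(\psi,\psi')/\|\psi\|^2$ and is therefore strictly monotone. The assertions follow. □

**DEFINITION 2.** *A saddle is a function $k:\mathbb R^2\to\mathbb R$, homogeneous of degree two and with Lipschitz gradient, such that $\det D^2k\le-c$ almost everywhere for some $c>0$. It is a monkey saddle if it has at least six zeros on the unit circle.*

An example is $r^2\cos3\alpha$ in polar coordinates. For a saddle $k=r^2\kappa(\alpha)$, the gradient on the unit circle has components $(2\kappa,\kappa')$ in the polar frame. It does not vanish, by Lemma 1, so the zeros of $\kappa$ are simple. If there are $2m$ of them, the curve $(2\kappa,\kappa')$ turns $m$ times clockwise. Hence

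$$\deg\nabla k=1-m.\tag{2.2}$$

Thus a saddle is a monkey saddle exactly when $\deg\nabla k\le-2$.

**PROPOSITION 3.** *Let $h:\mathbb R^2\to\mathbb R$ be homogeneous of degree two with Lipschitz gradient, and let $M,N$ be $2\times2$ matrices. Suppose that $\Psi(e)=Me+N\nabla h(e)$ is linearly open on $\mathbb R^2$ and not injective. Then $N$ is nonsingular. Moreover, if we write $N^{-1}M=-W+aJ$ with $W$ symmetric, then*

$$k(e):=h(e)-\tfrac12\langle e,We\rangle$$

*is a monkey saddle, and $\deg(N^{-1}\Psi)<0$.*

*Proof.* Suppose that $\rho N=0$ for a nonzero row vector $\rho$. Then $\rho\Psi=\rho M$ is linear, and it is nonzero because $\Psi$ is open. The preimage of each level line of $\rho$ is thus a line, and $\Psi$ is continuous and open as a map between these two lines. Such a map is injective. Hence $\Psi$ is injective, a contradiction.

We may therefore assume that $N=I$. Then $\Psi=\Psi_a$, where $\Psi_b:=\nabla k+bJ$. By the symmetry of $D^2k$,

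$$\det D\Psi_b=\det D^2k+b^2.\tag{2.3}$$

Linear openness gives $|\det D\Psi|\ge c>0$ almost everywhere. By (2.1), $\Psi$ has no zeros on the unit circle. Since $\Psi$ is open, its argument along the circle has no local extremum and is monotone. Consequently $\det D\Psi$ has one sign almost everywhere.

Suppose that this sign is positive. By (2.3) and Lemma 1, the degree does not change as $|b|$ increases from $|a|$. For large $|b|$ it equals $\deg J=1$, which makes $\Psi$ injective.

The sign is therefore negative. Now $\det D\Psi_b\le-c$ for $|b|\le|a|$. Thus $k$ is a saddle, and $\deg\nabla k=\deg\Psi\le-2$. □

### 2.2. Nonsmooth analysis.

Let $F$ be Lipschitz on an open subset of $\mathbb R^n$. If its directional derivative $F'_z:=F'(z;\cdot)$ exists, then

$$F(z+w)=F(z)+F'_z(w)+o(\|w\|).$$

The *B-Jacobian* $\bar\partial_BF(z)$ is the set of limits of $DF(z_j)$ along points of differentiability $z_j\to z$. The *linearity space* of a continuous homogeneous map $\Lambda$ is

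$$\operatorname{lin}\Lambda:=\{u\mid\Lambda(w+su)=\Lambda(w)+s\Lambda(u)\ \ \forall\,w\in\mathbb R^n,\ s\in\mathbb R\}.$$

It is a subspace on which $\Lambda$ is linear.

We call a subset of $\mathbb R^n$ *thin* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^{n-3}$. For $n\le2$, only the empty set is thin.

**LEMMA 4.** *If $F$ is Lipschitz and directionally differentiable on an open set, then the set of points $z$ with $\operatorname{codim}\operatorname{lin}F'_z\ge3$ is thin.*

*Proof.* For a continuous homogeneous map $\Lambda$ and a unit vector $u$, put

$$d_\Lambda(u):=\max_{w\in\mathbb B}\|\Lambda(w+u)-\Lambda(w)-\Lambda(u)\|.$$

If $d_\Lambda(u)=0$, homogeneity gives $\Lambda(w+tu)=\Lambda(w)+t\Lambda(u)$ whenever $t\ge\|w\|$. Applying this to the pairs $(w,t)$ and $(w+su,t-s)$, with $t$ large, shows that $u\in\operatorname{lin}\Lambda$.

Let $\mathcal L$ be the set of all $\Lambda$ with $\operatorname{codim}\operatorname{lin}\Lambda\ge3$, and let $\Pi_\Lambda$ be the orthogonal projection onto $\operatorname{lin}\Lambda$. By compactness, for each $\Lambda\in\mathcal L$ there is $\varepsilon_\Lambda>0$ such that

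$$\|u\|=1,\quad d_\Lambda(u)\le4\varepsilon_\Lambda\quad\Longrightarrow\quad\|\Pi_\Lambda u\|>\tfrac12.\tag{2.4}$$

The space $\mathcal L$ is separable in the supremum norm on $\mathbb B$. Hence countably many of the open balls with center $\Lambda$ and radius $\varepsilon_\Lambda$ cover it. Every $z$ with $F'_z\in\mathcal L$ then belongs to one of the countably many sets

$$A_{\Lambda,j}:=\{z\mid\|F(z+w)-F(z)-\Lambda(w)\|\le\varepsilon_\Lambda\|w\|\ \text{ whenever }\|w\|\le1/j\}.$$

Let $z$ and $z'=z+ru$ belong to $A_{\Lambda,j}$, where $\|u\|=1$ and $0<r\le1/(2j)$. For $w\in\mathbb B$, apply the defining inequality to the three differences in

$$F(z+r(u+w))-F(z)=[F(z'+rw)-F(z')]+[F(z')-F(z)].$$

This gives $d_\Lambda(u)\le4\varepsilon_\Lambda$, so $\|z'-z\|\le2\|\Pi_\Lambda(z'-z)\|$ by (2.4). Every subset of $A_{\Lambda,j}$ of diameter at most $1/(2j)$ is thus a Lipschitz image of a subset of $\operatorname{lin}\Lambda$. □

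For definable maps, the limiting Jacobians can be controlled as well.

**LEMMA 5.** *A definable Lipschitz map $P:\mathbb R^n\to\mathbb R^n$ is directionally differentiable. For every $z$ outside a thin set, there is a subspace $T\subset\operatorname{lin}P'_z$ of codimension at most two such that*

$$Vt=P'_z(t)\qquad\forall\,t\in T,\ V\in\bar\partial_BP(z).\tag{2.5}$$

*Proof.* Bounded definable functions of one variable have one-sided limits, which gives the first assertion.

The graph of $P$ has a finite Whitney stratification into $C^1$ manifolds [7]. We use only condition (a): if points of one stratum converge to a point of another, and their tangent spaces converge, then the limit contains the tangent space at the limit point.

Since $P$ is Lipschitz, the tangent spaces of the strata contain no nonzero vertical vectors. The $n$-dimensional strata therefore project onto an open set $O$ of full measure on which $P$ is $C^1$. The strata of dimension at most $n-3$ project onto a thin set.

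For $z$ outside this thin set, the stratum through $(z,P(z))$ has tangent space $\{(t,Lt)\mid t\in T\}$, where $L$ is linear and $\operatorname{codim}T\le2$. Fix $t\in T$. By condition (a), $DP(z')t\to Lt$ as $z'\to z$ in $O$. Integrating along almost every line parallel to $t$ and using continuity, we obtain

$$\lim_{z'\to z,\ s\to0}\frac{P(z'+st)-P(z')}{s}=Lt,$$

with no restriction on $z'$. Hence $Vt=Lt$ for all $V\in\bar\partial_BP(z)$, and $P'_z(w+st)=P'_z(w)+sLt$ for all $w$ and $s$. □

### 2.3. Generalized equations and normal maps.

The map $P$ is nonexpansive and is the gradient of a convex function. The corresponding map for the conjugate $\theta^*$ is $I-P$. If $\theta$ is definable, so are $\theta^*$ and $P$.

For $y\in\partial\theta(x)$, the map $P$ is directionally differentiable at $z=x+y$ if and only if $\theta$ is twice epi-differentiable at $x$ for $y$. In that case $P'_z$ is the proximal map of $\frac12d^2\theta(x|y)$; see [22, Chapter 13].

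Strong regularity of (GE) at $(\eta^*,x^*)\in\operatorname{Gr}S$ is equivalent to the existence of a single-valued Lipschitz localization of $S$ there [6]. Following [21], define the *normal map*

$$F(z):=\varphi(P(z))+z-P(z),\qquad z^*:=x^*+\eta^*-\varphi(x^*).\tag{2.6}$$

**LEMMA 6.** *The map $S$ has the Aubin property around $(\eta^*,x^*)$ if and only if $F^{-1}$ has it around $(\eta^*,z^*)$. The same holds for the existence of a single-valued Lipschitz localization.*

*Proof.* The locally Lipschitz maps $(\eta,x)\mapsto(\eta,x+\eta-\varphi(x))$ and $(\eta,z)\mapsto(\eta,P(z))$ are mutually inverse bijections between the two graphs, and they preserve $\eta$. □

Whenever $P'_z$ exists, put

$$p_z(w):=\tfrac12\langle w,P'_z(w)\rangle.$$

The map $P'_z$ is a locally uniform limit of gradients, so it is a gradient. By homogeneity, $P'_z=\nabla p_z$.

**LEMMA 7.** *Let $T\subset\operatorname{lin}P'_z$ have codimension two, let the columns of $U$ be an orthonormal basis of $T^\perp$, and put $h(e)=p_z(Ue)$. Then there is a symmetric matrix $B$ with $U^\top BU=0$ and*

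$$p_z(w)=\tfrac12\langle w,Bw\rangle+h(U^\top w).\tag{2.7}$$

*Proof.* For $t\in T$,

$$p_z(t+Ue)=p_z(t)+\int_0^1\langle P'_z(t+sUe),Ue\rangle\,ds=p_z(t)+\langle P'_z(t),Ue\rangle+h(e).$$

The first two terms on the right form a quadratic form in $t+Ue$ that vanishes on $T^\perp$. □

### 2.4. The Aubin property and the local index.

A map is *discrete* if every point is isolated in its fiber. At such a point $z$, the local Brouwer degree is denoted by $\operatorname{ind}(F,z)$. We use three known results.

**THEOREM 8.** *Let $\Omega\subset\mathbb R^n$ be an open ball and let $F:\Omega\to\mathbb R^n$ be Lipschitz.*

(a) (Fusek [8].) *If $F$ is directionally differentiable and linearly open on $\Omega$, then it is discrete.*

(b) (Černavskii [2] and Väisälä [24]; see [19, section I.4].) *If $F$ is open and discrete, then $\operatorname{ind}(F,z)$ is nonzero and its sign does not depend on $z$. Moreover, $F$ is injective near $z$ if and only if $|\operatorname{ind}(F,z)|=1$.*

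(c) (Martio and Väisälä [15].) *If $\sigma\det DF\ge c$ almost everywhere, where $\sigma=\pm1$ and $c>0$, then $F$ is linearly open on a neighborhood of each point.*

**LEMMA 9.** *Let $F:\Omega\to\mathbb R^n$ be Lipschitz, directionally differentiable, and linearly open with constant $c$ on an open ball $\Omega\subset\mathbb R^n$. Let $z\in\Omega$.*

(a) *The map $F'_z$ is linearly open on $\mathbb R^n$, one has $\|F'_z(w)\|\ge c\|w\|$, and $\operatorname{ind}(F'_z,0)=\operatorname{ind}(F,z)$.*

(b) *The map $F$ is injective near $z$ if and only if $F'_z$ is injective. Its local inverse then has Lipschitz constant $1/c$.*

*Proof.* Linear openness passes to the locally uniform limit $F'_z$ of the rescaled maps. For $z_1,z_2$ near $z$, it also provides a point $z_3$ with

$$F(z_3)=F(z_2),\qquad c\|z_3-z_1\|\le\|F(z_1)-F(z_2)\|.\tag{2.8}$$

If $z_2=z$ and $z_1$ is close enough to $z$, then $z_3=z$ by Theorem 8(a). This gives the lower bound in (a). The linear homotopy between $F(z+\cdot)-F(z)$ and $F'_z$ then gives equality of the indices.

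If $F'_z$ is injective, its index is $\pm1$, and Theorem 8(b) applies. Conversely, if $F$ is injective near $z$, then $z_3=z_2$ in (2.8). This proves both the Lipschitz estimate and the injectivity of $F'_z$. □

The points near which $F$ is not injective are its *branch points*. They form a relatively closed subset of $\Omega$.

## 3. Aubin property and monkey saddles.

We first show that branch points cannot be rare. This is a Lipschitz version of a result in [14], and we include the proof.

**LEMMA 10.** *Under the assumptions of Lemma 9, the set of branch points is either empty or not thin.*

*Proof.* We may suppose that $n\ge3$. Assume that the set of branch points is thin, and fix $z\in\Omega$. Choose a closed ball $Z\subset\Omega$ centered at $z$ in which $z$ is the only preimage of $F(z)$. Let $Y$ be an open ball centered at $F(z)$ and disjoint from $F(\partial Z)$.

The image $Y_0$ of the set of branch points in $Z$ is compact and thin. If $\gamma$ is a Lipschitz map defined on a closed segment or a closed two-dimensional disc, then $Y_0-\operatorname{range}\gamma$ has measure zero. Hence almost every translate of $\gamma$ misses $Y_0$. Applying this to segments and to discs spanning polygonal loops, we see that the open dense subset $Y':=Y\setminus Y_0$ of $Y$ is connected and simply connected.

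The set $Z\cap F^{-1}(Y')$ is open, and it is nonempty because $F$ is open. On this set, $F$ is a proper local homeomorphism into $Y'$, hence a covering. It therefore has a continuous section $s:Y'\to Z$.

By Lemma 9(b), $s$ is locally Lipschitz with constant $1/c$. Since almost every translate of a segment misses $Y_0$, it is Lipschitz on all of $Y'$. It thus extends continuously to $Y$, with $F\circ s=\mathrm{id}$. The choice of $Z$ forces $s(F(z))=z$. By invariance of domain, $s(Y)$ is an open neighborhood of $z$, and $F$ is injective on it. □

**LEMMA 11.** *Let $\Lambda:\mathbb R^n\to\mathbb R^n$ be Lipschitz, homogeneous, linearly open, and zero only at the origin. Let $T\subset\operatorname{lin}\Lambda$ have codimension $d\ge1$. Let the columns of $U$ be an orthonormal basis of $T^\perp$, and let $R$ be a $d\times n$ matrix with kernel $\Lambda(T)$. Then $\Psi(e):=R\Lambda(Ue)$ is linearly open, and in suitable linear coordinates $\Lambda$ has the form*

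$$(t,e)\mapsto(t+\chi(e),\Psi(e)).\tag{3.1}$$

*In particular, $\Lambda$ is injective if and only if $\Psi$ is.*

*Proof.* The restriction of $\Lambda$ to $T$ is linear and injective. Choose a linear map $R_0:\mathbb R^n\to T$ with $R_0\Lambda(t)=t$ for $t\in T$. The coordinates $t+Ue$ in the domain and $(R_0,R)$ in the range give (3.1). Linear openness of $\Psi$ follows from $\Psi(U^\top w)=R\Lambda(w)$ and the surjectivity of $R$. □

Together with Lemma 4, these lemmas give an inverse function theorem.

**THEOREM 12.** *Let $F:\mathbb R^n\to\mathbb R^n$ be Lipschitz and directionally differentiable near $z^*$. The following assertions are equivalent:*

(i) *$F^{-1}$ has a single-valued Lipschitz localization around $(F(z^*),z^*)$;*

(ii) *$F^{-1}$ has the Aubin property there, and $F'_z$ is injective at every $z$ near $z^*$ with $\operatorname{codim}\operatorname{lin}F'_z=2$.*

*Proof.* Lemma 9 gives (i) ⇒ (ii). Assume (ii), and let $z$ be near $z^*$. If $\operatorname{lin}F'_z$ has codimension zero, then $F'_z$ is an invertible linear map. If it has codimension one, then $F'_z$ is injective by Lemma 11, because continuous open functions on $\mathbb R$ are injective. All branch points near $z^*$ therefore lie in the thin set of Lemma 4. By Lemma 10, there are none. □

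We now return to (GE). Because $P$ is a gradient, the two-dimensional obstruction can be described without reference to $\varphi$.

**DEFINITION 13.** *A point $z$ is a monkey point of $\theta$ if $P'_z$ exists and*

$$p_z(w)=q(w)+k(U^\top w),\tag{3.2}$$

*where $q$ is a quadratic form, $U$ is an $n\times2$ matrix with orthonormal columns, and $k$ is a monkey saddle.*

**THEOREM 14.** *Suppose that $P$ is directionally differentiable near the point $z^*$ in (2.6). If $S$ has the Aubin property around $(\eta^*,x^*)$ but (GE) is not strongly regular there, then the monkey points in any neighborhood of $z^*$ form a set that is not thin.*

*In particular, if $P$ is directionally differentiable everywhere and $\theta$ has no monkey points, then $\theta$ has the DR property.*

*Proof.* By Lemma 6, the normal map $F$ satisfies the assumptions of Lemma 9 on every sufficiently small ball $\Omega$ around $z^*$, and $z^*$ is a branch point. In particular $n\ge2$. By Lemmas 4 and 10, the set of branch points $z\in\Omega$ with $\operatorname{codim}\operatorname{lin}P'_z\le2$ is not thin. We show that each such $z$ is a monkey point.

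Take $T\subset\operatorname{lin}P'_z$ of codimension two, and let $U,h,B$ be as in Lemma 7. With $A=D\varphi(P(z))$,

$$F'_z(w)=w+(A-I)\bigl(Bw+U\nabla h(U^\top w)\bigr).$$

Thus $T\subset\operatorname{lin}F'_z$. Lemmas 9 and 11 yield a linearly open, noninjective planar map $\Psi(e)=Me+N\nabla h(e)$, where

$$M=R\bigl(I+(A-I)B\bigr)U,\qquad N=R(A-I)U.\tag{3.3}$$

By Proposition 3, $h$ is the sum of a quadratic form and a monkey saddle. Substitution in (2.7) gives (3.2). □

To construct a counterexample, we must also secure the Aubin property, which depends on the Jacobians at neighboring points. This is the role of (1.1).

**DEFINITION 15.** *A monkey section of $\theta$ is a triple $(z,U,W)$ such that $P'_z$ exists, $U$ is an $n\times2$ matrix with orthonormal columns, $W$ is a symmetric $2\times2$ matrix, and (1.1) and (1.2) hold.*

**PROPOSITION 16.** *Let $(z,U,W)$ be a monkey section of a closed proper convex function $\theta$. Then there is a symmetric matrix $A$ such that, for $\varphi(x)=Ax$, the map $S$ has the Aubin property around $(F(z),P(z))$ but has no single-valued localization there.*

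*Proof.* By (1.1) and the definition of the B-Jacobian, there is $c>0$ such that

$$\det(U^\top DP(z')U-W)\le-c\tag{3.4}$$

at all points of differentiability $z'$ near $z$.

*Step 1. The function $k(e):=p_z(Ue)-\frac12\langle e,We\rangle$ is a monkey saddle.* By Fubini's theorem, for almost every $z'$ near $z$ the map

$$e\mapsto U^\top P(z'+Ue)-We$$

has Jacobian determinant at most $-c$ almost everywhere on a fixed small disc. Jacobian determinants converge weakly$^*$ under locally uniform convergence of equi-Lipschitz maps. The bound therefore holds for $z'=z$. After rescaling at $e=0$, it also holds for the limit map $\nabla k$. So $k$ is a saddle, and (1.2) makes it a monkey saddle.

The zeros of $k$ on the circle are simple. Hence (1.1) and (1.2) persist under small changes of $W$, and we may assume that $W$ is nonsingular. Fix $\mu>0$ with $\|\nabla k(e)\|\ge\mu\|e\|$.

*Step 2. Linear openness.* Put $\Pi=I-UU^\top$ and, for large $\lambda$,

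$$C:=UWU^\top+\lambda\Pi,\qquad G(z'):=P(z')-Cz'.$$

Use the decomposition $\mathbb R^n=\operatorname{range}\Pi\oplus\operatorname{range}U$, and recall that $\|DP\|\le1$. The first diagonal block of $DG$ is negative definite, with inverse of norm at most $1/(\lambda-1)$. Its Schur complement differs from $U^\top DP\,U-W$ by at most $1/(\lambda-1)$. By (3.4), for large $\lambda$ the determinant of $DG$ has one sign and is bounded away from zero almost everywhere near $z$. Theorem 8(c) shows that $G$ is linearly open near $z$.

*Step 3. The index.* Write $w=t+Ue$ with $t=\Pi w$. For $s\in[0,1]$, define

$$G_s(w):=\bigl(s\Pi P'_z(w)-\lambda t,\ \ U^\top P'_z(st+Ue)-We\bigr).$$

If $G_s(w)=0$, then $\|t\|\le\|w\|/\lambda$ and $\mu\|e\|\le\|t\|$, because $P'_z$ is nonexpansive. For large $\lambda$ this forces $w=0$. Now $G_1$ represents $G'_z$, while $G_0(w)=(-\lambda t,\nabla k(e))$. Consequently

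$$|\operatorname{ind}(G,z)|=|\deg\nabla k|\ge2,$$

and $G$ is not injective near $z$.

Finally, take $A=I-C^{-1}$. The normal map is then $F=-C^{-1}G$, and Lemma 6 completes the proof. □

We can now prove the characterization.

**THEOREM 17.** *Let $\theta$ be a definable closed proper convex function. The following assertions are equivalent:*

(i) *$\theta$ has the DR property;*

(ii) *the Aubin property implies strong regularity, at every point of $\operatorname{Gr}S$, whenever $\varphi$ is the gradient of a quadratic form;*

(iii) *$\theta$ has no monkey section;*

(iv) *$\theta$ has no monkey section $(z,U,W)$ for which $z$ is a monkey point with the same $U$ in (3.2).*

*Proof.* The implications (i) ⇒ (ii) and (iii) ⇒ (iv) are trivial, and Proposition 16 gives (ii) ⇒ (iii). It remains to prove (iv) ⇒ (i).

Suppose that (i) fails for some $\varphi$. By Lemmas 5 and 6, the normal map $F$ satisfies the assumptions of Lemma 9 on a ball containing a branch point. By Lemma 10, it has a branch point $z$ outside the thin set of Lemma 5. Take a subspace $T\subset\operatorname{lin}P'_z$ of codimension two that satisfies (2.5).

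Apply the proof of Theorem 14 with this $T$, keeping its notation, and write $N^{-1}M=-W+aJ$ as in Proposition 3. Then $z$ is a monkey point with the matrix $U$, and (1.2) holds. We verify (1.1).

Let $V\in\bar\partial_BP(z)$. The matrix $V-B$ is symmetric, and it vanishes on $T$ by (2.5). Hence

$$V=B+UHU^\top,\qquad H:=U^\top VU.$$

The matrix $L:=I+(A-I)V$ is a limit of Jacobians of $F$. By Lemma 9(a) and Theorem 8(b), their determinants are bounded away from zero and have the sign of $\operatorname{ind}(F,z)$. Thus $\det L$ is nonzero and has the sign of $\operatorname{ind}(F'_z,0)$.

Pass to the coordinates (3.1) for $F'_z$. This multiplies both signs by the same factor. Deforming $\chi$ to zero shows that the index becomes $\deg\Psi$. Since $L$ agrees with $F'_z$ on $T$, it becomes block triangular, with diagonal blocks $I$ and $RLU=M+NH$.

It follows that $\det(M+NH)$ has the sign of $\deg\Psi$. Hence $\det(N^{-1}M+H)$ has the sign of $\deg(N^{-1}\Psi)$, which is negative by Proposition 3. Therefore

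$$\det(H-W)=\det(H-W+aJ)-a^2<0.$$

This is (1.1), so (iv) fails. □

## 4. Extension to several cones.

The difficulty in [17] arose from combining several cones. In general, $\varphi$ may couple the factors of a product arbitrarily, so the definition of the DR property does not suggest that it is inherited by products. We deduce this from the next lemma, which rests on the observation behind the branching number criterion of [10].

**LEMMA 18.** *Let $z$ be a monkey point, with $U$ as in (3.2). Then $\mathbb R^n$ cannot be covered by four closed convex cones on each of which $P'_z$ is linear. Moreover, $\operatorname{lin}P'_z=\operatorname{Ker}U^\top$.*

*Proof.* Such a covering would divide the plane into at most four sectors of angle at most $\pi$, on each of which $\nabla k$ is linear and nonsingular. The image of each sector has angle at most $\pi$, with equality only if the sector is a half-plane. At most two of the sectors are half-planes, so the total rotation of $\nabla k$ is less than $4\pi$. This contradicts (2.2).

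Clearly $\operatorname{Ker}U^\top\subset\operatorname{lin}P'_z$. If the inclusion were strict, $P'_z$ would be linear on two complementary half-spaces, which we have just excluded. □

**THEOREM 19.** *Let $\theta_1,\theta_2$ be closed proper convex functions with directionally differentiable proximal maps, and put $\theta(x^1,x^2)=\theta_1(x^1)+\theta_2(x^2)$.*

(a) *The functions $\theta_1$ and $\theta_1^*$ have the same monkey points. If $\theta_1$ and $\theta_2$ have none, then $\theta$ has none.*

(b) *Suppose that $\theta_1$ and $\theta_2$ are definable in the same structure. Then $\theta_1$ has the DR property if and only if $\theta_1^*$ has it. Furthermore, $\theta$ has the DR property if and only if both $\theta_1$ and $\theta_2$ have it.*

*Proof.* Conjugation replaces $P$ by $I-P$. Definitions 13 and 15 are preserved on replacing $k$ by $-k$ and $W$ by $I-W$. With Theorem 17, this proves the assertions about conjugates.

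For the sum, $P=P_1\times P_2$. Linearity spaces are products, and the B-Jacobian consists of all block diagonal matrices whose blocks lie in the B-Jacobians of the factors.

Let $z=(z^1,z^2)$ be a monkey point. By Lemma 18, the codimensions of the two linearity spaces add up to two. If both equaled one, $P'_z$ would be linear on four products of half-spaces, contrary to that lemma. Hence $\operatorname{range}U$ lies in one factor, say the first. Restricting (3.2) to that factor shows that $z^1$ is a monkey point of $\theta_1$. This proves (a).

If $\theta$ fails to have the DR property, apply this argument to the monkey section supplied by Theorem 17(iv). It restricts to a monkey section of one factor. Conversely, a monkey section of a factor gives one of $\theta$ by adding zero rows to $U$. Theorem 17 now yields (b). □

Consider the problem

$$\operatorname*{Min}_x\ f(x)+\theta(g(x)),$$

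with $f$ and $g$ of class $C^2$. Its canonically perturbed KKT system is

$$\delta_1=\nabla f(x)+Dg(x)^\top y,\qquad\delta_2\in-g(x)+\partial\theta^*(y).\tag{4.1}$$

Denote its solution set by $S^e(\delta_1,\delta_2)$.

**COROLLARY 20.** *Consider the following statement: for all $f,g$ and at every KKT point, the Aubin property of $S^e$ is equivalent to strong regularity of (4.1).*

(a) *The statement holds if $P$ is directionally differentiable and $\theta$ has no monkey points.*

(b) *For definable $\theta$, it holds if and only if $\theta$ has no monkey section.*

*Proof.* System (4.1) is an instance of (GE) for the function $(x,y)\mapsto0+\theta^*(y)$. Theorems 14, 17, and 19 give (a) and the sufficiency in (b).

Given a monkey section, take $A$ from Proposition 16 and let $\eta^*=F(z)$. For $g(x)=x$ and $f(x)=\frac12\langle x,Ax\rangle-\langle\eta^*,x\rangle$, system (4.1) reads

$$x+\delta_2\in S(\eta^*+\delta_1+A\delta_2),\qquad y=\eta^*+\delta_1-Ax.$$

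Thus $S^e$ has the Aubin property at the corresponding KKT point without being locally single-valued. □

We next exclude monkey points for several classes of functions.

**PROPOSITION 21.** *In each of the following cases, $P$ is directionally differentiable and $\theta$ has no monkey points:*

(a) *at every point of $\operatorname{Gr}\partial\theta$, the function $\theta$ is twice epi-differentiable, and its second subderivative is a quadratic form plus the indicator of a closed convex cone;*

(b) *$\theta$ is a definable function on $\mathbb R$, the indicator of a definable set in $\mathbb R^2$, or the indicator of a definable cone in $\mathbb R^3$;*

(c) *$\theta(X)=\vartheta(\lambda(X))$ on the real symmetric matrices, where $\lambda(X)$ is the vector of eigenvalues and $\vartheta$ is a definable, permutation-invariant, closed proper convex function without monkey points.*

*Proof.* (a) For a symmetric matrix $H$ and a closed convex cone $C$, we have

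$$u=P'_z(w)\quad\Longleftrightarrow\quad w\in u+Hu+N_C(u).\tag{4.2}$$

Hence $\operatorname{Gr}P'_z$ is linearly isomorphic to $\operatorname{Gr}N_C\subset C\times C^\circ$. If $z$ is a monkey point, this graph contains a subspace of dimension $n-2$. Writing $\operatorname{lin}C=C\cap(-C)$, we obtain

$$n-2\le\dim\operatorname{lin}C+\dim\operatorname{lin}C^\circ=\dim\operatorname{lin}C+n-\dim C.$$

So $C$ is the sum of a subspace and a pointed cone of dimension at most two. It is polyhedral and has at most four nonempty faces $E$. The graph of $N_C$ is the union of the convex cones $E\times(C^\circ\cap E^\perp)$, which contradicts Lemma 18.

(b) Directional differentiability follows from Lemma 5, and there are no monkey points in dimension one. For the indicator of a set $K$, put $x=P(z)$ and $y=z-x$.

If $y=0$, then $P'_z$ is the projection onto the tangent cone $T_K(x)$ [26]. It has the form (4.2), so $z$ is not a monkey point.

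For every $z'$ and $s>-1$, we have $P(z'+s(z'-P(z')))=P(z')$. Taking difference quotients at $z$ and using that $P$ is Lipschitz gives $P'_z(w+sy)=P'_z(w)$ for all real $s$. Thus $y\in\operatorname{lin}P'_z$. By Lemma 18, this settles the case $K\subset\mathbb R^2$.

If $K$ is a cone, the identity $P(z'+sP(z'))=(1+s)P(z')$ similarly gives $x\in\operatorname{lin}P'_z$. If $x$ and $y$ are both nonzero, they are orthogonal and span a plane. In $\mathbb R^3$ this again excludes a monkey point. The case $x=0$ reduces to the case $y=0$ by passing to the polar cone.

(c) The function $\theta$ is convex and definable, and

$$P(O\operatorname{Diag}(z)O^\top)=O\operatorname{Diag}(P_\vartheta(z))O^\top$$

for orthogonal $O$, where $P_\vartheta$ is the proximal map of $\vartheta$; see [12]. Suppose that $Z$ is a monkey point. We may assume that $Z=\operatorname{Diag}(z)$. Let $E$ be the plane $(\operatorname{lin}P'_Z)^\perp$.

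For skew-symmetric $X$, differentiating the equivariance of $P$ along $O=\exp(tX)$ gives

$$P'_Z(Y+[X,Z])=P'_Z(Y)+[X,P(Z)].$$

Every commutator $[X,Z]$ therefore lies in $\operatorname{lin}P'_Z$. Hence the matrices in $E$ commute with $Z$.

The connected group of rotations within the eigenspaces of $Z$ preserves $p_Z$, and so it preserves $E$. If it acted nontrivially on $E$, it would induce all rotations of this plane. The restriction of $p_Z$ to $E$ would then be a quadratic form, contrary to (3.2). So the group fixes $E$ pointwise. The matrices in $E$ are thus scalar on each eigenspace of $Z$, and in particular diagonal. Restricting (3.2) to diagonal matrices makes $z$ a monkey point of $\vartheta$, a contradiction. □

Indicators of $C^2$-cone reducible convex sets satisfy assumption (a) [16]. The equivalence theorem of Ma and Sun is therefore a special case of Theorem 14. Assumption (a) requires no reduction map and no continuity of the curvature term. By (b), (c), and Theorem 19, the DR property also holds for $X\mapsto\operatorname{tr}\psi(X)$, for every definable closed proper convex function $\psi$ on $\mathbb R$.

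**COROLLARY 22.** *Let $K$ be a finite Cartesian product in which each factor is a $C^2$-cone reducible closed convex set, the polar of a $C^2$-cone reducible closed convex cone, or a definable closed convex cone in $\mathbb R^3$. Let $f$ and $g$ be $C^2$. Then, at every KKT point of*

$$\operatorname*{Min}_x f(x);\quad g(x)\in K,$$

*the Aubin property of $S^e$ is equivalent to strong regularity.*

*Proof.* Combine Proposition 21, Theorem 19(a), and Corollary 20(a). □

Polyhedral, second-order, and semidefinite cones are $C^2$-cone reducible; see [1], [13]. The exponential cone and the three-dimensional power cones are definable.

*Remark 23.* Corollary 22 does not require local optimality. The last row of [17, Table 4.1] is not a counterexample to it. Strong regularity is tested there by the strong second-order sufficient condition, which characterizes it only at local minimizers.

The dimension three in Corollary 22 cannot be increased.

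*Example 24.* Let $m(u)=\max\{u_1^2,u_2^2\}$ for $u\in\mathbb R^2$, and consider the closed convex cone

$$K=\{(s,t,u)\in\mathbb R^4\mid s,t\ge0,\ st\ge m(u)\}.$$

It is defined by two rotated second-order cone constraints that share the variables $s$ and $t$. Take $\varphi=\nabla f$, where

$$f(s,t,u)=t+\tfrac12(s-1)^2-\tfrac23\|u\|^2,$$

and let $x^*=(1,0,0,0)$ and $\eta^*=0$.

First consider $Q(u):=\partial m(u)-\frac43u$. Its normal map is linear on eight sectors. It sends the consecutive generators $(3,-1)$, $(3,1)$, $(1,3)$ to $\frac23(1,2)$, $\frac23(1,-2)$, $\frac23(-2,1)$, respectively. Its determinant is thus negative on these two sectors and, by the symmetries of the square, on all eight. By Theorem 8(c) and Lemma 6, $Q^{-1}$ has the Aubin property around $(0,0)$.

Near $(0,x^*)$, the multiplier of the constraint $t\ge m(u)/s$ is $\mu=1-\eta_t>0$, and (GE) becomes

$$t=\frac{m(u)}s,\qquad\eta_s=s-1-\frac{\mu\,m(u)}{s^2},\qquad\frac s\mu\Bigl(\eta_u+\frac43u\Bigr)-\frac43u\in Q(u).$$

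The second equation determines $s$ as a smooth function of $(\eta,m(u))$. After substitution, the left-hand side of the inclusion is Lipschitz in $(\eta,u)$, and its Lipschitz constant in $u$ tends to zero as $(\eta,u)\to0$. The Aubin property is stable under such parametric perturbations [6, section 3F]. Hence $S$ has the Aubin property around $(0,x^*)$.

On the other hand, for every small $\tau>0$, both points $(1,\tau^2,\tau,\pm\tau)$ belong to $S(-\tau^2,0,-\frac23\tau,0)$. So $K$ does not have the DR property.

Table 4.1 records the resulting thresholds.

**Table 4.1.** *The DR property for definable closed convex data in $\mathbb R^n$.*

| Data | Always holds | First failure |
|---|---|---|
| Functions | $n=1$ | $n=2$ (the function $m$) |
| Sets | $n\le2$ | $n=3$ (see [13]) |
| Cones | $n\le3$ | $n=4$ (Example 24) |

## 5. Conclusions.

For definable convex sets and functions, Theorem 17 determines exactly when the Aubin property implies strong regularity. The only obstruction is a monkey section, and when one is present a quadratic objective already gives a counterexample. The number of constraint blocks plays no role: by Theorem 19, a product of definable sets can fail only through one of its factors.

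Two restrictions remain. When $P$ is directionally differentiable but not definable, we have a sufficient condition (no monkey points) and a necessary condition (no monkey sections), but not an exact criterion. When $P$ is not directionally differentiable, our proof of sufficiency does not apply, since both the discreteness of the normal map and Lemma 4 depend on that assumption.
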